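\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{defi}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\Neps}{N_{\epsilon}}
\newcommand{\cO}{{\cal O}}

\title{Lazy Queries Can Halve the Dimension Exponent in\\ Zeroth-order Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zeroth-order (ZO) methods can save queries by reusing old function values. We study how large the saving can be for a loss on $\R^d$ with an $L$-Lipschitz $p$th derivative and exact values. We give a nested lazy estimator that refreshes each order of derivative at its own rate. With $Q\gtrsim d^p$ queries along a trajectory of length $S$, its squared gradient error is $\cO(L^2(d^{(p+1)/2}S/Q)^{2p})$, and this is minimax optimal for every $p\geq1$. It finds an $\eps$-stationary point of a nonconvex loss with initial gap $\Delta$ using $\cO(d^p+d^{(p+1)/2}\Delta L^{1/p}\eps^{-(p+1)/p})$ queries. In earlier methods with this dependence on $\eps$, the exponent of $d$ grows like $p$. Our main result is a lower bound for all randomized algorithms. For every $p\geq4$ and every accuracy that is at most polynomially small in $d$, it matches the upper bound within a factor $d^{1/(2p)+o(1)}$. The same holds for gradient queries, with both bounds divided by $d$.
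\end{abstract}

\section{Introduction}

In zeroth-order (ZO) optimization, the loss is accessible only through its values. Each value may require a simulation or an experiment, so the main cost of a method is its number of queries. Standard gradient estimators \cite{nesterov,shamir} use each value once and then discard it.

Xiao, Ling and Chen \cite{lazo} proposed \emph{lazy queries}: keep the old values, and query again only when they are no longer informative. Under a symmetry assumption, their method LAZO retains the rate of the two-point method while skipping some of the second queries. They also proposed a variant that reuses values from several past iterations. It performed well on a black-box attack with a fixed nonconvex loss, but it has no analysis. This leaves open the question behind the whole approach:
\begin{center}
\emph{How far can the estimation error and the query complexity be reduced\\ if every old query may be reused?}
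\end{center}

We study this question for a fixed loss $f:\R^d\to\R$ whose $p$th derivative is $L$-Lipschitz. The order $p$ measures how well old values predict new ones. The goal is to find $x$ with $\|\nabla f(x)\|\leq\eps$, given $f(0)-\inf f\leq\Delta$. If one query returns all derivatives up to order $p$, the optimal dimension-free number of queries is of order \cite{birgin,carmon}
\begin{equation}\label{eq:N}
\Neps\triangleq \Delta L^{1/p}\eps^{-(p+1)/p}.
\end{equation}
Computing these derivatives afresh from function values costs about $d^p\Neps$ queries in total. We show that reuse reduces the factor $d^p$ to $d^{(p+1)/2}$, and that for $p\geq4$ no algorithm can do much better.

\subsection{Related works}

\textbf{Reuse of function values.} Residual feedback \cite{residual} subtracts the previous value from the current one, and LAZO \cite{lazo} switches adaptively between this estimator and the two-point estimator. Their guarantees recover two-point rates. Model-based derivative-free methods \cite{csv} fit polynomials to old values. Our estimator is also model-based.

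\textbf{Lazy derivatives.} Reusing a Hessian for several steps goes back to Shamanskii \cite{shamanskii}, and its global complexity was analyzed in \cite{lazyhess}. For $p=2$, Doikov and Grapiglia \cite{dg1} obtained $\cO(d^{3/2}\Neps)$ function values. For general $p$, they reused the top tensor to obtain $\cO(d^{1/p}\Neps)$ calls to an oracle of order $p-1$ \cite{dg2}. Kabgani \cite{kabgani} refreshes the top two tensors at different rates, using an oracle of order $p-2$. These works are the closest to our upper bound, which carries their idea through all $p$ orders. When their oracles are simulated by values, the exponent of $d$ is at least $p-2$. For $p=2$, Adil et al.\ \cite{adil} combined reuse with acceleration to obtain $\tilde\cO(d^{1/3}\Neps+d)$ gradient queries, and asked for dimension-dependent lower bounds.

\textbf{Lower bounds.} The bounds in \cite{carmon,zhou,zhang} determine exponents of $\eps$ when the dimension is unrestricted. Xia and Yuan \cite{xia} prove ZO lower bounds that are linear in $d$. Low dimensions are studied in \cite{vavasis,bubeck,zss,fixed}. We know of no earlier lower bound in which $\Neps$ is multiplied by a power of $d$ that grows with $p$. Our proof borrows hidden paths from \cite{vavasis,hubacek}, the hybrid argument from \cite{bbbv}, the divergence calculation for adaptive linear measurements from \cite{acd}, and the encoding of a circuit by a quartic polynomial from \cite{bss}. Recursive hidden paths also appear in \cite{fixed}, and Gaussian tensors appear in \cite{zhang}.

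\subsection{Our contributions}

\begin{itemize}
\item[\bf C1)] We give a nested lazy gradient estimator and prove that its trade-off between queries and error is minimax optimal, up to a constant depending only on $p$ (Theorem \ref{thm:track}).
\item[\bf C2)] We obtain a deterministic ZO method that finds an $\eps$-stationary point with $\cO(d^p+d^{(p+1)/2}\Neps)$ queries (Theorem \ref{thm:upper}).
\item[\bf C3)] For $p\geq4$, we prove that every randomized method needs $d^{-o(1)}(d^p+d^{(p+1)/2-1/(2p)}\Neps)$ queries (Theorem \ref{thm:lower}). The method may query anywhere and use unlimited memory and computation.
\end{itemize}

\begin{table}[h]
\centering
\caption{The exponent of $d$ that multiplies $\Neps$. An oracle call of order $q$ is counted as $d^q$ values.}
\begin{tabular}{lc}
\toprule
Fresh Taylor model at every step \cite{birgin} & $p$\\
Lazy top tensor \cite{dg2} & $p-1+1/p$\\
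Nested lazy queries (Theorem \ref{thm:upper}) & $(p+1)/2$\\
\midrule
Lower bound for $p\geq4$ (Theorem \ref{thm:lower}) & $(p+1)/2-1/(2p)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Nested Lazy Queries for Zeroth-Order Optimization}

\subsection{Preliminaries}

A query returns the exact value of $f$ at one point. Vectors carry the Euclidean norm and tensors the induced operator norm. We write $\mathbb{B}(z,\rho)$ for the closed ball and $[n]=\{1,\dots,n\}$. Throughout, $d\geq2$.

\begin{assumption}[Smoothness]\label{as:smooth}
For all $x,y\in\R^d$, $\|\nabla^pf(x)-\nabla^pf(y)\|\leq L\|x-y\|$.
\end{assumption}
\begin{assumption}[Initial gap]\label{as:gap}
$f(0)-\inf f\leq\Delta$.
\end{assumption}
This is the function class of \cite{carmon,dg2}. No bound on the lower derivatives is assumed.

The grid $Z_k\triangleq\{a\in\mathbb{Z}_{\geq0}^d:\sum_ia_i\leq k\}$ has $\binom{d+k}{k}$ points, and any data on it have a unique interpolating polynomial of degree at most $k$. We use the following standard estimate.

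\begin{lemma}\label{lm:interp}
There is a computable $\Gamma=\Gamma(d,p)\geq p$ with the following property. Let $k\leq p$, let $\nabla^kr$ be $\Lambda$-Lipschitz on $\mathbb{B}(z,k\delta)$, and let $I$ be the interpolant of $r$ on $z+\delta Z_k$. Then $\|\nabla^i(r-I)(z)\|\leq\Gamma\Lambda\delta^{k+1-i}$ for $0\leq i\leq k$.
\end{lemma}

\subsection{Observation: Errors multiply while costs add}

Suppose that the $k$th derivative is refreshed whenever the iterate has moved a distance $\rho_k$. The error in the $p$th derivative is then about $L\rho_p$. This error is the rate at which the derivative of order $p-1$ goes stale, so the latter has error about $L\rho_p\rho_{p-1}$, and so on. Thus
\[
\text{gradient error}\approx L\prod_{k=1}^p\rho_k,\qquad \text{queries per unit distance}\approx\sum_{k=1}^p\frac{d^k}{\rho_k}.
\]
For a given product, the sum is smallest when $\rho_k\propto d^k$. The cost is then governed by the geometric mean of $d,d^2,\dots,d^p$, which is $d^{(p+1)/2}$.

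\subsection{Key idea: One lazy query rule for each order}

Algorithm \ref{alg} stores all old queries in a polynomial $M$ of degree at most $p$. A refresh of order $k$ interpolates the \emph{residual} $f-M$. It corrects the derivatives of $M$ up to order $k$ and leaves the higher ones as they are.

\begin{algorithm}[h]
\caption{Nested lazy gradient estimator}\label{alg}
\begin{algorithmic}[1]
\State {\bfseries Input:} target error $\sigma$; points $x_0,x_1,\dots$, revealed one at a time.
\State Set $\rho_k=\frac14(\sigma/L)^{1/p}d^{\,k-(p+1)/2}$ for $k\in[p]$, $\delta=\rho_1/\Gamma$ and $M=0$.
\For{$t=0,1,\dots$}
\State If $t=0$, let $k=p$. Otherwise let $k$ be the largest index with $\|x_t-z_k\|>\rho_k$, if any.
\If{$k$ exists}
\State Query $f$ on $x_t+\delta Z_k$, and add to $M$ the interpolant of $f-M$ on this grid.
\State Set $z_1=\dots=z_k=x_t$.
\EndIf
\State Output $g_t=\nabla M(x_t)$.
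\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Error and cost]\label{lm:alg}
Under Assumption \ref{as:smooth}, after step $t$ we have $\|\nabla f-\nabla M\|\leq\sigma$ on $\mathbb{B}(x_t,\rho_1)$. If $\sum_t\|x_t-x_{t-1}\|\leq S$, the number of queries is at most
\[
\tbinom{d+p}{p}+28\,d^{(p+1)/2}S\,(L/\sigma)^{1/p}.
\]
\end{lemma}

To optimize, we run Algorithm \ref{alg} with $\sigma=\eps/4$, starting at $x_0=0$, and choose
\begin{equation}\label{eq:step}
x_{t+1}\in\mathop{\arg\min}_{x\in\mathbb{B}(x_t,\rho_1)}\ M(x)+\tfrac{\eps}{2}\|x-x_t\|.
\end{equation}
We stop and return $x_{t+1}$ as soon as it lies in the interior of the ball. Step \eqref{eq:step} needs no queries. Any local minimizer whose objective value is at most $M(x_t)$ would also do.

\section{Theoretical Analysis}

We first explain why a lower bound is hard to obtain, and then state the results. All proofs are in the supplementary material.

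\subsection{Challenge: Smooth functions leak information}

The usual hard functions hide information behind smooth bumps. Under Assumption \ref{as:smooth}, a bump of slope $\eps$ has width at least of order $(\eps/L)^{1/p}$, so a descent path has room for only about $\Neps$ of them. To force many more queries, we put the hidden information into polynomial terms. But one exact value of a polynomial depends on all its coefficients at once.

We proceed in three steps. First, we build a function of a bounded number of variables that encodes a tree of search problems. Every approximate stationary point, including every saddle, reveals the solution of the root problem. Second, we show that finding this solution takes nearly one query per leaf, even if a query may be any linear measurement of the hidden data. Third, we unfold this rapidly oscillating function into $\R^d$, where the hidden data become the coefficients of random $p$-linear forms. The unfolding is enforced by essentially quartic penalties. Assumption \ref{as:smooth} does not restrict their size when $p\geq4$.

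\subsection{Results in gradient estimation}

\begin{defi}[Minimax error]
Let ${\cal V}(S,Q)$ be the infimum, over randomized estimators that make at most $Q$ queries, of the supremum of $\frac{1}{T+1}\sum_{t=0}^T\EE\|g_t-\nabla f(x_t)\|^2$. The supremum is over all $f$ satisfying Assumption \ref{as:smooth} and all finite trajectories $x_0,\dots,x_T$ of length at most $S$.
\end{defi}

\begin{theorem}[Optimal error with reused queries]\label{thm:track}
For every $p\geq1$ there is $c_p>0$ such that, for $d>p$ and $Q\geq2\binom{d+p}{p}$,
\[
c_pL^2\Big(\frac{d^{(p+1)/2}S}{Q}\Big)^{2p}\leq{\cal V}(S,Q)\leq L^2\Big(\frac{56\,d^{(p+1)/2}S}{Q}\Big)^{2p}.
\]
The lower bound holds even if the whole trajectory is known in advance.
\end{theorem}

\subsection{Results in nonconvex optimization}

\begin{theorem}[Upper bound]\label{thm:upper}
Under Assumptions \ref{as:smooth}--\ref{as:gap} with $p\geq1$, iteration \eqref{eq:step} returns a point with $\|\nabla f\|\leq\eps$ after at most $\binom{d+p}{p}+448\,d^{(p+1)/2}\Neps$ queries.
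\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lower}
For every $p\geq4$, $\gamma>0$ and $\bar K>0$ there is $d_0$ such that the following holds whenever $d\geq d_0$ and $0<\Neps\leq d^{\bar K}$. Suppose a randomized algorithm makes at most $Q$ queries and, for every $f$ satisfying Assumptions \ref{as:smooth}--\ref{as:gap}, returns a point with $\|\nabla f\|\leq\eps$ with probability at least $1/2$. Then
\[
Q\geq d^{-\gamma}\Big(d^p+d^{\frac{p+1}{2}-\frac{1}{2p}}\Neps\Big).
\]
\end{theorem}

Since $\bar K$ is arbitrary, any guarantee of the form ${\rm poly}(d)+\cO(d^a\Neps)$ must have $a\geq\frac{p+1}{2}-\frac1{2p}$. The best exponent therefore lies in $[2.375,2.5]$ for $p=4$ and in $[2.9,3]$ for $p=5$, and the interval shrinks as $p$ grows. The start-up cost $d^p$ is also necessary, up to a factor $d^{o(1)}$.

\section{Extension to Gradient Queries}

Gradients lower the cost of every refresh by a factor of order $d$. Our lower bound only counts linear measurements, so it loses the same factor.

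\begin{corollary}\label{cor}
Suppose a query returns $f(x)$ and $\nabla f(x)$. Then $\binom{d+p-1}{p-1}+512\,d^{(p-1)/2}\Neps$ queries suffice. Under the conditions of Theorem \ref{thm:lower}, $d^{-\gamma}\big(d^{p-1}+d^{\frac{p-1}{2}-\frac1{2p}}\Neps\big)$ queries are necessary.
\end{corollary}

\section{Conclusions}

Refreshing each order of derivative at its own rate is an optimal way to reuse old values for gradient estimation. For nonconvex optimization with $p\geq4$, it is optimal within a factor $d^{1/(2p)+o(1)}$. We have not closed this last gap, and Theorem \ref{thm:lower} does not cover $p\leq3$. The hard functions have very large lower derivatives, so additional bounds on those derivatives may change the answer. Our results are theoretical and concern a fixed loss with exact values. Noisy and time-varying losses remain open.

\clearpage
\appendix
\begin{center}
{\large\bf Supplementary Material}
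\end{center}

\section{Proofs of the upper bounds}

\subsection{Proof of Lemma \ref{lm:interp}}

Let $r_k$ be the Taylor polynomial of $r$ of degree $k$ at $z$. On the grid, $|r-r_k|\leq\Lambda(k\delta)^{k+1}$, and $I-r_k$ interpolates $r-r_k$ there. The map from data on $Z_k$ to the $i$th derivative of their interpolant at $0$ is linear, with norm bounded in terms of $d$ and $p$. Rescaling the grid by $\delta$ multiplies this norm by $\delta^{-i}$. Since $\nabla^ir_k(z)=\nabla^ir(z)$, the claim follows. \qed

\subsection{Proof of Lemma \ref{lm:alg}}

Let $r=f-M$, $e_{p+1}=L$ and $e_k=4\rho_ke_{k+1}$, so that $e_1=\sigma$. We show that after every step
\begin{equation}\label{eq:inv}
\|\nabla^ir\|\leq e_i\quad\text{on }\mathbb{B}(z_i,3\rho_i),\qquad i\in[p].
\end{equation}
Consider a refresh of order $k$ at $x_t$. It does not affect \eqref{eq:inv} for $i>k$. Both before and after it, $\nabla^kr$ is $e_{k+1}$-Lipschitz on $\mathbb{B}(x_t,3\rho_k)$. For $k=p$, this holds because $\deg M\leq p$. For $k<p$, we have $\|x_t-z_{k+1}\|\leq\rho_{k+1}$ and $3\rho_k\leq2\rho_{k+1}$, so the ball lies in $\mathbb{B}(z_{k+1},3\rho_{k+1})$, where \eqref{eq:inv} applies.

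By Lemma \ref{lm:interp}, the new residual satisfies
\[
\|\nabla^ir(x_t)\|\leq\Gamma\delta^{k+1-i}e_{k+1}\leq\rho_1^{k+1-i}e_{k+1}\leq\rho_ie_{i+1},\qquad i\in[k].
\]
For $i=k,k-1,\dots,1$ in turn, we get $\|\nabla^ir\|\leq\rho_ie_{i+1}+3\rho_ie_{i+1}=e_i$ on $\mathbb{B}(x_t,3\rho_i)$. This proves \eqref{eq:inv}. The error bound follows because $\|x_t-z_1\|\leq\rho_1$ after every step.

After $t=0$, a refresh of order $k$ requires the trajectory to have moved more than $\rho_k$ since $z_k$ was last set. These refreshes therefore cost at most
\[
\sum_{k=1}^p\binom{d+k}{k}\frac{S}{\rho_k}\leq4d^{\frac{p+1}{2}}S\Big(\frac L\sigma\Big)^{1/p}\sum_{k\geq1}\binom{d+k}{k}d^{-k}.
\]
The last sum equals $(1-1/d)^{-(d+1)}-1\leq7$. \qed

\subsection{Proof of Theorem \ref{thm:upper}}

If $x_{t+1}$ is interior, then $\|\nabla M(x_{t+1})\|\leq\eps/2$, so $\|\nabla f(x_{t+1})\|\leq3\eps/4$. Otherwise $\|x_{t+1}-x_t\|=\rho_1$, and Lemma \ref{lm:alg} gives
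\[
f(x_{t+1})-f(x_t)\leq M(x_{t+1})-M(x_t)+\sigma\rho_1\leq-\eps\rho_1/4.
\]
Hence the method stops, and the trajectory passed to Algorithm \ref{alg} has length at most $4\Delta/\eps$. Lemma \ref{lm:alg} gives the bound, since $28\cdot4\cdot4^{1/p}\leq448$. \qed

\section{Proof of the result in gradient estimation}

Let $\vartheta$ be the smooth step that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and equals $e^{-1/t}/(e^{-1/t}+e^{-1/(1-t)})$ in between. It satisfies $\vartheta'\geq\vartheta(1-\vartheta)$. The bump $b(t)\triangleq\vartheta(2-2|t|)$ equals $1$ on $[-\frac12,\frac12]$, vanishes outside $(-1,1)$, and satisfies
\begin{equation}\label{eq:bump}
-t\,b'(t)\geq b(t)(1-b(t)).
\end{equation}
The cutoff $\pi_R(x)\triangleq b(\|x\|^2/R^2)\,x$ is the identity for $\|x\|\leq R/\sqrt2$. In every dimension, its $r$th derivative has norm at most $C_rR^{1-r}$ for $r\geq0$.

\begin{lemma}\label{lm:tensor}
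Let $\bT$ be a $p$-linear form on spaces of dimension at most $m$.
\begin{itemize}
\item[(a)] If $\|\nabla^r\chi\|\leq C R^{-r}$ for $0\leq r\leq p+1$, then the derivative of order $p+1$ of $\chi\cdot\bT[\pi_R(x^1),\dots,\pi_R(x^p)]$ has norm at most $C_pC\|\bT\|/R$.
\item[(b)] Suppose $\bT$ is random and $\bT[x^1,\dots,x^p]$ is centered and sub-Gaussian with variance proxy $s^2$ for all unit vectors $x^t$. Then $\|\bT\|\leq C_ps\sqrt m$ with probability at least $1-e^{-2m}$.
\end{itemize}
\end{lemma}
\begin{proof}
Part (a) is the product rule. For (b), each sphere has a $\frac1{2p}$-net of size at most $(1+4p)^m$, and $\|\bT\|$ is at most twice the maximum of $|\bT|$ over the product of the nets. Apply a union bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:track}]
The upper bound is Lemma \ref{lm:alg} with $\sigma=L(56d^{(p+1)/2}S/Q)^p$.

For the lower bound, let $m=\lfloor(d-1)/p\rfloor\geq d/(2p)$, $N=\lceil8Q/m^p\rceil\leq9Q/m^p$ and $R=S/(2pN)$. Use coordinates $(s,x^1,\dots,x^p)\in\R\times(\R^m)^p$. Draw independent tensors $\bT_1,\dots,\bT_N$ with $m^p$ standard Gaussian entries each. Set $\bar\bT_i=\bT_i$ if $\|\bT_i\|\leq C_p\sqrt m$, and $\bar\bT_i=0$ otherwise. By Lemma \ref{lm:tensor}(b), the second case has probability at most $1/4$. By Lemma \ref{lm:tensor}(a),
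\[
f=a\sum_{i=1}^Nb(2s/R-2i)\,\bar\bT_i[\pi_R(x^1),\dots,\pi_R(x^p)],\qquad a=c\,LR/\sqrt m,
\]
satisfies Assumption \ref{as:smooth} for a small $c=c(p)$.

Let $\ell_t=\frac12Rm^{-t}$, and let $\mathrm e_j$ denote the coordinate vectors. The trajectory visits the $Nm^{p-1}$ points
\[
(iR,\ \ell_1\mathrm e_{j_1},\dots,\ell_{p-1}\mathrm e_{j_{p-1}},\ 0)
\]
in lexicographic order of $(i,j_1,\dots,j_{p-1})$. The block $x^t$ changes at most $Nm^t$ times, so the length is at most $2pNR=S$. At such a point,
\[
\nabla_{x^p}f=a\,\ell_1\cdots\ell_{p-1}\,\bar\bT_i[\mathrm e_{j_1},\dots,\mathrm e_{j_{p-1}},\cdot\,].
\]
The gradient estimates thus give an estimate $\hat\bT_i$ of every entry of $\bar\bT_i$.

Each query is a linear measurement of at most one $\bar\bT_i$. Let $Q_i$ count those of $\bar\bT_i$, and fix the other tensors and the random seed. If $\bar\bT_i=\bT_i$ and $Q_i\leq m^p/2$, the run agrees with a run that uses $\bT_i$ itself and is allowed only $m^p/2$ measurements of it. Given the answers in that run, $\bT_i$ is a standard Gaussian on an affine subspace of dimension $k\geq m^p/2$. By Anderson's inequality and the chi-square tail bound, it lies in any given ball of squared radius $k/1000$ with probability at most $(e/1000)^{k/2}<0.06$. Therefore, in the Frobenius norm,
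\[
\PP\big(\|\hat\bT_i-\bar\bT_i\|_F^2\geq m^p/2000\big)\geq0.69-\PP(Q_i>m^p/2).
\]
The last probability averages to at most $2Q/(Nm^p)\leq1/4$ over $i$. So the mean squared error along the trajectory is at least a constant times
\[
a^2m\,(\ell_1\cdots\ell_{p-1})^2=c^2\,4^{1-p}L^2R^{2p}m^{-p(p-1)}.
\]
Substituting $R\geq Sm^p/(18pQ)$ completes the proof.
\end{proof}

\section{Proof of the lower bound in nonconvex optimization}

Notation in this section is local, apart from $\vartheta$, $b$ and $\pi_R$. We fix a depth $J\geq36$ and let $n\to\infty$. Constants $C$ and the notation $\cO(\cdot)$, $o(\cdot)$ may depend on $p$ and $J$, but not on $n$. Put
\[
\alpha=\frac1{n\ln n},\qquad\beta=n^{-8},\qquad\eta=n^{-16}.
\]
We identify $\CC^q$ with $\R^{2q}$ and use the real inner product. Products and quotients of complex vectors are coordinatewise, and $\one=(1,\dots,1)\in\CC^q$.

\subsection{A tree of search problems}

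\textbf{Keys.} The nodes of level $j\in\{0,\dots,J\}$ are the words $v=(v_0,\dots,v_{j-1})\in[n]^j$. The root is $\emptyset$, and the children of $v$ are $vi$ for $i\in[n]$. For $j<J$, let $q_j=J-j+15$, and let $G_j\subset\CC^{q_j}$ be the group of vectors of $n$th roots of unity. Each node $v$ of level $j<J$ has the key $K_{v,0}=\one$ and independent uniform keys $K_{v,1},\dots,K_{v,n}\in G_j$. Its child $vi$ carries the \emph{message}
\[
\mu_{vi}=K_{v,i}/K_{v,i-1}\quad(i\text{ odd}),\qquad\mu_{vi}=K_{v,i-1}/K_{v,i}\quad(i\text{ even}).
\]
The messages of one level are independent and uniform. For the leaves, $G_J$ has one element, which serves as $K_{v,n}$.

\textbf{Tables.} For a node $v$ of level $j$, $i\in[n]$ and $g\in G_j$, let
\begin{align*}
X_{v,i,g}&=\mathbb{I}\{g=K_{v,i}\}-|G_j|^{-1}+\text{noise}\in\R&&(j<J),\\
Y_{v,g}&=\mathbb{I}\{g=K_{v,n}\}\,\mu_v+\text{noise}\in\CC^{q_{j-1}}&&(j\geq1).
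\end{align*}
The noise is independent ${\cal N}(0,\eta^2)$ in every real coordinate. We call the indicator terms \emph{spikes}. Let $W$ be the vector of all real table entries. Call $W$ \emph{accurate} if every entry differs from its indicator term by at most $n^{-15}$. There are polynomially many entries and $|G_j|\geq n^{16}$ for $j<J$, so $W$ is accurate with probability $1-o(1)$.

\textbf{Variables.} Level $j<J$ has the variables $u_j=(s_j,y_j^0,y_j^1)$: a \emph{clock} $s_j\in\R$ and two \emph{registers} in $\CC^{q_j}$. Register superscripts are read modulo $2$. For $g\in G_j$, define
\[
B_g(y)=\prod_{a=1}^{q_j}b\big(n({\rm Re}(y_a/g_a)-1)\big)\,b\big(n\,{\rm Im}(y_a/g_a)\big).
\]
We call the support of $B_g$ the \emph{cell} of $g$. Distinct roots of unity are at least $4/n$ apart, so the cells are disjoint. We have $\|\nabla B_g\|\leq Cn$, and \eqref{eq:bump} gives
\begin{equation}\label{eq:radial}
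-\langle\nabla B_g(y),y-g\rangle\geq B_g(y)(1-B_g(y))\geq0.
\end{equation}
Fix a smooth, compactly supported, $1$-Lipschitz function that is the identity on $[-2,2]$. Let $\hat y$ be the result of applying it to each real coordinate of $y$.

\textbf{Clock functions.} For $i\in[n]$, put $c_i=2+(i-\frac12)/n$, $I_i=[c_i-\frac1{4n},c_i+\frac1{4n}]$ and
\[
\chi_i(s)=b(2n(s-c_i)),\qquad\Theta_i(s)=\vartheta\big(\tfrac12+2n(s-c_i)\big).
\]
At most one $\chi_i$ is nonzero at any point, and $\chi_i=1$ on $I_i$. Set $\Theta_0=1$, $\Theta_{n+1}=0$ and $\theta_i=\Theta_i-\Theta_{i+1}$. Then $\theta_0,\dots,\theta_n$ form a partition of unity in which the weight passes from $\theta_{i-1}$ to $\theta_i$ on $I_i$. Let $\chi_{\rm in}(s)=b(s/2)$ and $\chi_{\rm out}(s)=b(s-4.5)$. For a node $v$ of level $j$, let $\chi_v=\prod_{l<j}\chi_{v_l}(s_l)$. Finally, fix a smooth unimodal $H\geq0$ that is supported in $[-2,5]$ and equals $8(s+2)$ on $[-1,4]$.

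\textbf{The function.} Define
\begin{equation}\label{eq:F}
F(u)=\sum_{j=0}^{J-1}\alpha^j(U_j-V_j)-\beta\sum_{j=1}^J\alpha^{j-1}\big\langle\hat y_{j-1}^1,\ O_j\,\hat y_{j-1}^0\big\rangle,
\end{equation}
where
\begin{align*}
U_j&=\tfrac12s_j^2+\tfrac\beta2\big(\|y_j^0\|^2+\|y_j^1\|^2\big)-(H\theta_0)(s_j)B_\one(y_j^0)-\beta\chi_{\rm in}(s_j)\langle\hat y_j^0,\one\rangle,\\
V_j&=\sum_{v\in[n]^j}\chi_v\sum_{i\in[n]}\sum_{g\in G_j}X_{v,i,g}\,(H\theta_i)(s_j)\,B_g(y_j^i),\\
O_j&=\sum_{v\in[n]^j}\chi_v\sum_{g\in G_j}Y_{v,g}\,\chi_{\rm out}(s_j)\,B_g(y_j^n).
\end{align*}
For $j=J$, the factor $\chi_{\rm out}B_g$ is replaced by $1$. The function $F$ is affine in $W$. Only $\cO(1)$ summands are nonzero at any point, so $F(0)\leq C$ and $F\geq-C$ for accurate $W$.

Informally, a clock is pushed forward while its register holds the current key, and backward otherwise. On $I_i$ the child $vi$ is switched on. Once the child has reached its last key, its message ties the two registers together, which turns key $i-1$ into key $i$.

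\subsection{Stationary points reveal the last key of the root}

Write $\nabla_j$ for the gradient with respect to $u_j$.

\begin{lemma}\label{lm:geom}
If $W$ is accurate and $\|\nabla_jF(u)\|\leq n^{-14}\alpha^j$ for all $j<J$, then $y_0^n$ lies in the cell of $K_{\emptyset,n}$.
\end{lemma}

\begin{proof}
Call a node $v$ of level $j$ \emph{active} if $s_l\in I_{v_l}$ for all $l<j$. Then $\chi_v=1$, and $\chi_{v'}=0$ for every other node $v'$ of that level. We prove by downward induction on $j<J$ that an active node satisfies
\begin{equation}\label{eq:claim}
s_j\in[4,5],\qquad B_{K_{v,n}}(y_j^n)\geq1-n^{-6}.
\end{equation}
The root is active, so this proves the lemma. For $j\geq1$, \eqref{eq:claim} implies
\begin{equation}\label{eq:out}
\|O_j-\mu_v\|\leq Cn^{-6}.
\end{equation}
An active leaf satisfies \eqref{eq:out} by accuracy, which starts the induction.

Let $v$ be active at level $j<J$. Drop the index $j$ from the variables, and put $B_i=B_{K_{v,i}}(y^i)$. As a function of $u_j$, $\alpha^{-j}F$ equals $\frac12s^2-H\sum_{i=0}^n\theta_iB_i$ plus the following terms.
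\begin{itemize}
\item The deviations of $X$ from its spikes contribute a gradient $\cO(n^{-14})$.
\item The terms of $U_j$ with factor $\beta$, and the term with $O_{j+1}$, have $s$-derivative $\cO(\beta n)$. Their gradient in a register that lies in a cell is $\cO(\beta)$.
\item The term with $O_j$ has gradient $\cO(\beta n/\alpha)$ and vanishes for $s\leq3.5$.
\item The deeper terms depend on $u_j$ only through the $\chi_i(s)$. Their $s$-derivative is $\cO(n\alpha)=o(1)$.
\end{itemize}
The derivative in $s$ therefore gives
\begin{equation}\label{eq:clock}
s-\sum_{i=0}^n(H\theta_i)'(s)\,B_i=o(1).
\end{equation}
If $\theta_iB_i>0$, differentiate in the register $y^i$ along $y^i-K_{v,i}$, which has norm $\cO(1/n)$. No other $\theta_{i'}$ of the same parity is positive at $s$. So \eqref{eq:radial} gives, for every $i$,
\begin{equation}\label{eq:binary}
H\theta_i\,B_i(1-B_i)\leq C\beta/\alpha=o(n^{-6}).
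\end{equation}
We now go through the possible positions of the clock.

\emph{Case 1: $s<-1$ or $s>5$.} The left side of \eqref{eq:clock} is below $-1$ or above $5$, which is impossible.

\emph{Case 2: $s\in[-1,1]$.} The part of $\alpha^{-j}F$ that depends on $y^0$ is $\frac\beta2\|y^0\|^2-\beta\langle\hat y^0,\one\rangle-HB_0$. A real coordinate of $y^0$ of absolute value at least $2$ would give a partial derivative of absolute value at least $\beta$. Hence there is none, and the truncation is inactive. Differentiating along $y^0-\one$ and using \eqref{eq:radial} gives $\beta\|y^0-\one\|\leq n^{-14}$. Thus $B_0=1$, and \eqref{eq:clock} reads $s-8=o(1)$, which is impossible.

\emph{Case 3: $s\in[1,4]$ lies in no $I_i$.} One $\theta_i$ equals $1$ near $s$. By \eqref{eq:binary}, $B_i$ is within $o(1)$ of $0$ or $1$. Then \eqref{eq:clock} reads $s-8B_i=o(1)$, which is impossible.

\emph{Case 4: $s\in I_i$.} If neither register lies in the cell of its key, then $B_{i-1}=B_i=0$ and \eqref{eq:clock} fails. So one of them does.

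Let $k^0$ and $k^1$ be the keys of even and odd index among $K_{v,i-1}$ and $K_{v,i}$. Then $\mu\triangleq\mu_{vi}=k^1/k^0$. The child $vi$ is active, so \eqref{eq:out} holds for it. Hence the function
\[
\tfrac\beta2\big(\|y^0\|^2+\|y^1\|^2\big)-\beta\langle\hat y^1,\mu\hat y^0\rangle-H(\theta_{i-1}B_{i-1}+\theta_iB_i)
\]
has gradient $\cO(n^{-14})$ in the registers. The complex coordinates of a register in a cell have modulus $1+o(1)$. If the other register had a real coordinate of absolute value at least $2$, the corresponding partial derivative would be at least $\beta/2$ in absolute value. So the truncation is inactive, and the terms with factor $\beta$ add up to $\frac\beta2\|y^1-\mu y^0\|^2$.

Differentiate along $(y^0-k^0,y^1-k^1)$, which has norm $\cO(1)$. Since $k^1=\mu k^0$, \eqref{eq:radial} gives $\beta\|y^1-\mu y^0\|^2\leq Cn^{-14}$. Therefore
\[
\|y^1/k^1-y^0/k^0\|\leq Cn^{-3},\qquad|B_i-B_{i-1}|\leq Cn^{-2}.
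\]
As $\theta_{i-1}+\theta_i=1$ and $|\theta_i'|\leq Cn$, \eqref{eq:clock} becomes $s-8B_i=o(1)$. One of the two weights is at least $1/2$, so \eqref{eq:binary} again puts $B_i$ within $o(1)$ of $0$ or $1$. This is impossible.

\emph{Case 5: $s\in[4,5]$.} Now \eqref{eq:clock} reads $H'(s)B_n=s+o(1)$. Thus $B_n\geq1/C$ and $H'(s)>0$, and unimodality gives $H(s)\geq48$. By \eqref{eq:binary}, $1-B_n=o(n^{-6})$. This proves \eqref{eq:claim}.
\end{proof}

\subsection{Linear measurements cannot find the key}

\begin{lemma}\label{lm:info}
A randomized algorithm that makes at most $n^{J-35}$ adaptive, exact linear measurements of $W$ guesses $K_{\emptyset,n}$ with probability $o(1)$.
\end{lemma}

\begin{proof}
Fix the random seed. Add a last measurement that reads the entry $X_{\emptyset,n,g}$ at the guess $g$. There are now $Q\leq2n^{J-35}$ measurements. By Gram--Schmidt, we may assume that the measurement vectors $a_1,\dots,a_Q$ are orthonormal, with redundant ones replaced by $0$. Each $a_t$ is a function of the earlier answers. Given the keys and those answers, the next nonredundant answer is Gaussian with variance $\eta^2$.

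For a set $A$ of coordinates, define its \emph{load} by $w_t(A)=\sum_{r\leq t}\|a_r|_A\|^2$, and write $w=w_Q$. The loads of disjoint sets sum to at most $Q$. Let $T_v$ be the set of coordinates in the tables $X_{v,\cdot,\cdot}$ and $Y_{v,\cdot}$, and let $\tau=n^{-34}$.

A node $v\neq\emptyset$ is \emph{found} if the coordinates of $Y_{v,K_{v,n}}$ have load at least $\tau$. The root is found if the coordinate $X_{\emptyset,n,K_{\emptyset,n}}$ does. Let $P_v$ be the probability that $v$ is found. A correct guess gives load $1$, so it suffices to bound $P_\emptyset$. We claim that for $v$ of level $j<J$, every $i\in[n]$ and every $\lambda>0$,
\begin{equation}\label{eq:hybrid}
P_v\leq P_{vi}+\PP\big(w(T_v)\geq\lambda\big)+\frac{\lambda}{\tau|G_j|}+n^{-1/2}.
\end{equation}

Condition on the keys of all other nodes, on $K_{v,r}$ for $r<i$, and on the ratios $K_{v,r}/K_{v,n}$ for $r\geq i$. Then $g^*=K_{v,n}$ is uniform, and every message except $\mu_{vi}$ is fixed. Only two groups of spikes depend on $g^*$. The first is the spike of $Y_{vi,\cdot}$, which occupies a fixed set $A_0$. The second consists of the spikes of $X_{v,r,\cdot}$ for $r\geq i$ and, if $v\neq\emptyset$, of $Y_{v,\cdot}$. It occupies a set $A(g^*)$, and the sets $A(g)$, $g\in G_j$, are disjoint subsets of $T_v$.

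Let $\xi$ be the sum of both groups, so that $\|\xi\|^2\leq2n$. Let $\PP^0$ be the law of the run on $W-\xi$. Under $\PP^0$ the answers are independent of $g^*$.

Let $t^*$ be the first $t$ with $w_t(A_0)\geq\tau$ or $w_t(A(g^*))\geq\tau$, and set $t^*=Q+1$ if there is none. Consider the event
\[
D=\{t^*\leq Q,\ \ w_{t^*}(A(g^*))\geq\tau,\ \ w_{t^*}(T_v)<\lambda\}.
\]
It is determined by $g^*$ and the answers strictly before $t^*$. By the chain rule, the Kullback--Leibler divergence between the two laws of these answers is
\[
\frac1{2\eta^2}\,\EE\sum_{t<t^*}\langle a_t,\xi\rangle^2\leq\frac{2n\cdot2\tau}{2\eta^2}=\frac2n.
\]
Pinsker's inequality gives $\PP(D)\leq\PP^0(D)+n^{-1/2}$. At the last time $t$ with $w_t(T_v)<\lambda$, at most $\lambda/\tau$ of the sets $A(g)$ have load at least $\tau$. By independence, $\PP^0(D)\leq\lambda/(\tau|G_j|)$. Finally, $D$ holds whenever $v$ is found, $vi$ is not found and $w(T_v)<\lambda$. This proves \eqref{eq:hybrid}.

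Let $\bar P_j$ be the average of $P_v$ over level $j$. Average \eqref{eq:hybrid} over $v$ and $i$ with $\lambda=Qn^{1-j}$. At most a fraction $1/n$ of the nodes of level $j$ have $w(T_v)\geq\lambda$, so
\[
\bar P_j\leq\bar P_{j+1}+n^{-1}+Qn^{20-J}+n^{-1/2}.
\]
At most $Q/\tau$ leaves are found, so $\bar P_J\leq Qn^{34-J}\leq2/n$. Hence $P_\emptyset=o(1)$.
\end{proof}

\subsection{Enforcing a circuit at no cost in smoothness}

A \emph{circuit} with input $u$ is a finite list of gates. Each initial gate computes the complex number $1/(1-\mathrm i\,l(u))$ for a real linear form $l$, stored as two real values. Each later gate computes a real polynomial of degree at most two in the earlier values. Let $\Psi(u)$ be the vector of all values. Both $\Psi$ and its Jacobian $D\Psi$ are bounded. The next lemma is the only place where $p\geq4$ is essential.

\begin{lemma}\label{lm:circuit}
Let $p\geq4$. For every circuit and all $M,\delta>0$, there is a smooth $P(u,z)\geq0$ with $P(u,\Psi(u))=0$ and $\|\nabla^{p+1}P\|\leq\delta$ such that:
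\begin{itemize}
\item[(a)] if $P(u,z)\leq M$ or $\|\nabla_zP(u,z)\|\leq M$, then $\|z-\Psi(u)\|\leq\delta$;
\item[(b)] if $\|\nabla_zP(u,z)\|\leq M$, then $\|\nabla_uP+D\Psi(u)^\top\nabla_zP\|\leq\delta$ at $(u,z)$.
\end{itemize}
\end{lemma}

\begin{proof}
The residual of an initial gate is $r_t=z_t(1-\mathrm i\,l(u))-1$. The residual of a later gate with polynomial $\psi_t$ is $r_t=z_t-\psi_t(z_{<t})$. The pair $(u,r)$ determines $z=\Psi(u,r)$, which is a polynomial in $r$ and the initial values $1/(1-\mathrm i\,l(u))$. So $\Psi(u,r)$ is bounded by some $R_0$ for $\|r\|_\infty\leq1$. Moreover, there is $\delta_0\in(0,1]$ such that, for all $u$ and all $\|r\|_\infty\leq\delta_0$,
\begin{equation}\label{eq:close}
\|\Psi(u,r)-\Psi(u)\|\leq\delta,\qquad\|D_u\Psi(u,r)-D\Psi(u)\|\leq\delta/M.
\end{equation}

For a later gate, let $\omega(x)=\sqrt{1+x^2}-1$ and define
\[
\tilde r_t=z_t-b\big(\|z_{<t}\|^2/R_t^2\big)\psi_t(z_{<t}),\qquad P_t=\lambda_tR_t^4\,\omega\big(\tilde r_t/R_t^2\big),
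\]
where $R_t\geq\max\{1,2R_0\}$. As a function of $z/R_t$, the quantity $\tilde r_t/R_t^2$ has derivatives of each positive order bounded uniformly in $R_t$, because $\deg\psi_t\leq2$. The derivatives of $\omega$ of positive order are also bounded. Hence $P_t$ has a bounded gradient and
\[
\|\nabla^{p+1}P_t\|\leq C_t\lambda_tR_t^{3-p},
\]
with $C_t$ independent of $\lambda_t$ and $R_t$. If $|\tilde r_t|\geq\delta_0$, then $P_t\geq\lambda_t\delta_0^2/3$ and $|\partial_{z_t}P_t|\geq\lambda_t\delta_0/2$.

Choose the parameters from the last gate backward. First take $\lambda_t$ so large that both lower bounds exceed $M+\sup\|\nabla\sum_{t'>t}P_{t'}\|$. Then take $R_t$ so large that $\|\nabla^{p+1}P_t\|$ is at most $\delta$ divided by the number of gates.

For an initial gate, let $P_t=\lambda|r_t|^2$. This is a quartic polynomial, so $\nabla^{p+1}P_t=0$. It involves no other gate, and $\|\nabla_{z_t}P_t\|\geq2\lambda|r_t|$. Take $\lambda$ so large that $\lambda\delta_0^2$ exceeds $M$ plus the gradient bound for the sum of the later penalties. Let $P=\sum_tP_t$.

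Under either hypothesis of (a), these choices force $|r_t|<\delta_0$ for the initial gates and $|\tilde r_t|<\delta_0$ for the later ones. By induction on $t$, $\|z_{<t}\|\leq R_0$, so every cutoff is inactive and $\tilde r_t=r_t$. Now (a) follows from \eqref{eq:close}. For this fixed $r$, the function $u'\mapsto P(u',\Psi(u',r))$ is constant. Thus $\nabla_uP+D_u\Psi(u,r)^\top\nabla_zP=0$, and (b) follows from \eqref{eq:close}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

\textbf{Step 1: Parameters.} Fix an integer $k\geq9$, to be chosen at the end in terms of $p$ and $\gamma$. Let
\[
n=\lfloor d^{1/(k+17)}\rfloor,\quad a=\tfrac{p-1}{2}+\tfrac1{2p},\quad J_0=\max\{0,\lfloor\log_n\Neps-ka-25\rfloor\},\quad J=J_0+pk.
\]
Since $\Neps\leq d^{\bar K}$, the depth $J$ stays bounded as $d\to\infty$. All asymptotic statements are therefore uniform. Call the terms of \eqref{eq:F} containing $U_j$, $V_j$ or $O_j$ \emph{coarse} if $j<J_0$, and \emph{fine} otherwise.

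\textbf{Step 2: The fine tables are tensors.} Consider a fine $V_j$ and fix the prefix $v'=(v_0,\dots,v_{J_0-1})$. The remaining index of a table entry is the word
\[
(v_{J_0},\dots,v_{j-1},\ i,\ g_1,\dots,g_{q_j}).
\]
It has $pk+16$ letters, each with at most $n$ values. The entry multiplies $\chi_{v'}$ and a product with one function for each letter.

The fine term with $O_j$ has the same form. There the letter $i$ is replaced by the index of a real coordinate of $Y_{v,g}$. The function for this letter is $\chi_{\rm out}(s_j)$ times a bilinear form in $\hat y_{j-1}^0$ and $\hat y_{j-1}^1$. For $j=J$ the word has $pk+1$ letters. We absorb the factor $\beta/\alpha\leq1$ into the entries.

Cut the word into $p-1$ blocks of $k$ letters and a last block of at most $k+16$ letters. Let $\Phi_t(u)$ be the vector of the products over block $t$. Up to sign, each fine table term equals
\begin{equation}\label{eq:tensorform}
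\alpha^j\sum_{v'\in[n]^{J_0}}\chi_{v'}\,\bT_{v'}[\Phi_1(u),\dots,\Phi_p(u)].
\end{equation}
Each $\Phi_t$ has dimension at most $n^{k+16}$, and only $\cO(1)$ of its entries are nonzero at any point. So $\|\Phi_t\|\leq C$ and $\|D\Phi_t\|\leq Cn$. For $t<p$, $\Phi_t$ depends only on levels up to $J_0+tk$. The vector $\Phi_p$ depends only on levels up to $j$.

Apart from the Gaussian noise, the entries of $\bT_{v'}$ form independent groups, one for each node. Each group is centered and has Euclidean norm at most $\sqrt n$. For $X$, centering is the purpose of the term $-|G_j|^{-1}$. For $Y$, it holds because $\mu_v$ has mean zero and is independent of the keys of level $j$. By Hoeffding's lemma, Lemma \ref{lm:tensor}(b) applies with variance proxy $n+\eta^2$. A union bound shows that, with probability $1-o(1)$, all these tensors satisfy
\begin{equation}\label{eq:norm}
\|\bT_{v'}\|\leq n^{k/2+9}.
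\end{equation}
Call $W$ \emph{good} if it is accurate and \eqref{eq:norm} holds.

\textbf{Step 3: A circuit for the features.} By a \emph{feature} we mean one of the vectors $\Phi_t$, or the nonquadratic part of a fine $U_j$. Each coordinate of a feature is a sum of $\cO(1)$ products of $\cO(1)$ factors $\varphi(l(u))$. Here $l$ is a linear form of unit norm in the variables of one level, $\varphi$ is supported in $[-C,C]$, and $|\varphi^{(r)}|\leq C_rn^r$ for all $r$. There are $\cO(n)$ distinct factors.

As a function of the angle $\phi=2\arctan l$, each factor is smooth and $2\pi$-periodic. Its $m$th Fourier coefficient is at most $C_r(n/|m|)^r$. Truncating the series at degree $n^2$ changes the factor and its derivative by at most $C_rn^{4-r}$, uniformly on $\R$, for every $r\geq3$. Since $e^{\mathrm i\phi}=2/(1-\mathrm i\,l)-1$, the truncated series is computed by $\cO(n^2)$ gates.

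Hence there is a circuit $\Psi$ with $\cO(n^{k+16})$ gates that computes all features, with errors in value and gradient below every fixed power of $1/n$. The circuit does not depend on $W$. We give each feature its own group of gates. The total number of variables $(u,z)$ is at most $n^{k+17}\leq d$, and $f$ will ignore the remaining coordinates.

\textbf{Step 4: The hard function.} Let $\ell=\Delta/(\eps n^{16})$. Assign scales to the variables as follows.
\begin{itemize}
\item The variables $u_j$ have scale $\ell\alpha^j$.
\item In a term \eqref{eq:tensorform}, the gates of $\Phi_t$ have scale $\kappa_t=\ell\alpha^{J_0+tk}/n$ for $t<p$, and $\kappa_p=\ell\alpha^j/n$.
\item The gate of the nonquadratic part of a fine $U_j$ has scale $\ell\alpha^j/n$.
\item All other gates have scale $\ell\alpha^J/(1+\sup\|D\Psi\|)$.
\end{itemize}
Let $R=\ell\alpha^{J_0}$ if $J_0\geq1$. If $J_0=0$, let $R\geq\ell$ be a large number, chosen in Step 5.

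Obtain $h(u,z)$ from $F$ by replacing each feature with $\pi_R(\kappa z')/\kappa$, where $z'$ is its group of gate variables and $\kappa$ is their scale. At $z=\Psi(u)$ we have $\kappa\|z'\|\leq CR/n$, so the cutoffs are inactive. Thus, for good $W$, the function $\tilde F(u)\triangleq h(u,\Psi(u))$ agrees with $F$ in value and gradient up to an error below every fixed power of $1/n$.

The function $h$ is a nonnegative quadratic in $u$ plus a remainder whose value, gradient and Hessian are bounded uniformly over good $W$. Take $P$ from Lemma \ref{lm:circuit}, with $M$ large and then $\delta$ small in terms of these bounds and the other parameters. In particular, $P$ does not depend on $W$. Define
\[
f(x)=\frac\Delta n\,(P+h)(u,z),
\]
where $x$ is obtained from $(u,z-\Psi(0))$ by multiplying each variable by its scale. For every $x$, the value $f(x)$ is a known affine function of $W$.

\textbf{Step 5: For good $W$, $f$ satisfies the assumptions.} We have $(P+h)(0,\Psi(0))=\tilde F(0)\leq C$. Where $P>M$, we have $P+h\geq0$. Elsewhere Lemma \ref{lm:circuit}(a) gives $P+h\geq\tilde F-1\geq-C$. So $f(0)-\inf f\leq C\Delta/n\leq\Delta$.

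We now bound $\|\nabla^{p+1}f\|$. The quadratic terms contribute nothing, and $P$ contributes at most $L/2$ when $\delta$ is small. If $J_0=0$, there are no coarse terms and $\chi_{v'}=1$. By Lemma \ref{lm:tensor}(a) and the bounds on $\pi_R$, the remaining contributions tend to $0$ as $R\to\infty$. We choose $R$ so that they total at most $L/2$.

Let $J_0\geq1$, and note that $\Delta/(n\ell)=\eps n^{15}$. In the coordinates $x$, a factor of level $j<J_0$ has $r$th derivative at most $C(\ell\alpha^j/n)^{-r}$, and $\ell\alpha^j/n\geq R$. Each coarse term therefore contributes at most $C\eps n^{16}R^{-p}$. The same bound holds for each fine $U_j$. By Lemma \ref{lm:tensor}(a) and \eqref{eq:norm}, a term \eqref{eq:tensorform} contributes at most
\[
C\,\frac{\Delta\alpha^j}{n}\cdot\frac{n^{k/2+9}}{R\,\kappa_1\cdots\kappa_p}=C\,\eps R^{-p}\,n^{k/2+p+24}\,\alpha^{-kp(p-1)/2}.
\]
For large $n$, all these contributions sum to at most $\frac12\eps R^{-p}n^{kpa+p+25}$. By the choice of $J_0$,
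\[
R\geq\frac\Delta\eps\,n^{-17-J_0}\geq\frac{\Delta}{\eps\Neps}\,n^{ka+8}=\Big(\frac\eps L\Big)^{1/p}n^{ka+8}.
\]
Since $p+25\leq8p$, the sum is at most $L/2$. Thus Assumption \ref{as:smooth} holds.

\textbf{Step 6: Stationary points of $f$ reveal the key.} Let $W$ be good and $\|\nabla f(x)\|\leq\eps$. Then the gradient of $P+h$ in a group of variables of scale $\kappa$ has norm at most $n^{-15}\kappa/\ell$. In particular, $\|\nabla_zP\|\leq M$. By Lemma \ref{lm:circuit} and the chain rule,
\[
\nabla\tilde F(u)=\nabla_u(P+h)+D\Psi(u)^\top\nabla_z(P+h)
\]
up to an error that tends to $0$ with $\delta$, uniformly in $x$.

Consider the component of level $j$. The first term has norm at most $n^{-15}\alpha^j$. There are $\cO(1)$ features. A feature that depends on $u_j$ has Jacobian $\cO(n)$ and scale at most $\ell\alpha^j/n$, so it contributes $\cO(n^{-15}\alpha^j)$. The other gates contribute at most $n^{-15}\alpha^J$ together. Hence $\|\nabla_jF(u)\|\leq n^{-14}\alpha^j$ for every $j<J$. By Lemma \ref{lm:geom}, $K_{\emptyset,n}$ can be read from $x$.

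\textbf{Step 7: Counting.} Run the algorithm on $f$, stopping it after $Q$ queries whether or not $W$ is good. Each query is one linear measurement of $W$. By Steps 5 and 6, we recover $K_{\emptyset,n}$ with probability at least $1/2-o(1)$. Lemma \ref{lm:info} and the bound $n^{J_0}\geq\max\{1,\Neps n^{-ka-26}\}$ give
\[
Q>n^{J_0+pk-35}\geq n^{-61}\max\big\{n^{kp},\ n^{k(p-a)}\Neps\big\}.
\]
Here $p-a=\frac{p+1}{2}-\frac1{2p}$ and $n=\lfloor d^{1/(k+17)}\rfloor$. Choosing $k$ so that $(17p+61)/(k+17)<\gamma$, and then $d$ large, completes the proof. \qed

\section{Proof of Corollary \ref{cor}}

For the lower bound, the value and the $d$ partial derivatives of the hard function at a point are $d+1$ linear measurements of $W$. Apply Step 7 with $\gamma/2$ in place of $\gamma$.

For the upper bound, change the refresh of order $k$ as follows. Query $\nabla f$ on $x_t+\delta Z_{k-1}$, and interpolate $\nabla(f-M)$ there by a vector field $V$ of degree at most $k-1$. Apply Lemma \ref{lm:interp} to each directional derivative of $f-M$. It shows that $\nabla^{i-1}V(x_t)$ estimates $\nabla^i(f-M)(x_t)$ within $\Gamma\delta^{k+1-i}e_{k+1}$ for $i\in[k]$. Symmetrizing these tensors does not increase the error. Add the corresponding Taylor terms to $M$.

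The proofs of Lemma \ref{lm:alg} and Theorem \ref{thm:upper} now apply without change, except that the sum bounded by $7$ becomes $\sum_{k\geq1}\binom{d+k-1}{k-1}d^{-k}\leq8/d$. \qed

\end{document}
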